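# Exact bias and limit laws for the Wasserstein distance between Gaussian processes observed at random locations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two Gaussian processes are compared only at $m$ random locations, part of their squared $2$-Wasserstein distance is lost. We determine this loss asymptotically for processes on a domain of $\mathbb R^d$ with power-law spectra, including Matérn fields and fractional Brownian motions. Let $s$ be the sum of the two smoothness exponents. The bias is asymptotic to a constant times $m^{-s/d}$, $(\log m)/m$ or $1/m$, according as $s<d$, $s=d$ or $s>d$. We identify the three constants and show that they are positive whenever the two spectra are not asymptotically proportional. For such pairs, the estimator obeys a centered central limit theorem at rate $\sqrt m$ exactly when $s>d/2$. The proofs rest on a local description of the singular vectors of the RKHS cross-covariance operator.

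## 1. Introduction

The subject of this work is the error made when the Wasserstein distance between two centered Gaussian processes is computed from their covariance matrices at random locations.

Minh [1] expressed both the distance and this estimator through a cross-covariance operator between the two reproducing kernel Hilbert spaces (RKHS). He bounded the error when one RKHS is finite-dimensional. In an experiment where both are infinite-dimensional, he observed slower convergence on domains of higher dimension. This suggests a question about the estimator itself: *how much of the distance do $m$ random locations miss, and which features of the two processes determine the missing part?*

**Contributions of this work.**

1. We show that the small singular values of the cross-covariance operator correspond, near almost every point, to an explicit set of high frequencies (Section 3). The sampling density need not be continuous.
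2. We find the leading term of the bias in three regimes, with its constant (Theorem 4.1). The exponent depends on the *sum* of the smoothness exponents. For rough processes, the leading term comes from the failure of the two spectra to be proportional at infinity.
3. We derive the limit law of the estimator on both sides of the threshold $s=d/2$ and at the threshold (Theorem 4.2).

**Notation.** Let $\hat w(\omega)=\int e^{-2\pi\mathrm i\omega\cdot y}w(y)\,dy$, and let $\mathcal H$ be the real Hilbert space of Fourier transforms of real functions in $L^2(\mathbb R^d)$. Translation by $y$ acts on $\mathcal H$ as $S_y$, the multiplication by $e^{-2\pi\mathrm i\omega\cdot y}$. An element of $\mathcal H$ is *localized* if it is the transform of a compactly supported function. We write $(a\otimes b)F=\langle b,F\rangle a$ and, for trace class $Y$,
$$\Delta(Y)=\|Y\|_{\rm tr}-\operatorname{tr}Y\ge0 .$$
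Equality holds only if $Y$ is self-adjoint and positive. Constants $c,C>0$ may depend on the domain, the sampling density and the kernels.

*Section 6 contains the proofs.*

## 2. Background and previous work

Write $W_2(A,B)$ for the Wasserstein distance between $\mathcal N(0,A)$ and $\mathcal N(0,B)$, so that (see [2])
$$W_2^2(A,B)=\operatorname{tr}A+\operatorname{tr}B-2\operatorname{tr}(A^{1/2}BA^{1/2})^{1/2}.$$
Let $K^1,K^2$ be bounded continuous covariance kernels on $T$, with covariance operators $C_{K^i}$ on $L^2(T,\nu)$. Let $\mathbf X=(x_l)_{l=1}^m$ be independent with law $\nu$, and let $K^i[\mathbf X]$ be the Gram matrices. Put
$$W^2=W_2^2(C_{K^1},C_{K^2}),\qquad \widehat W_m^2=W_2^2\big(\tfrac1mK^1[\mathbf X],\tfrac1mK^2[\mathbf X]\big).$$
If $K^i(x,y)=\langle\phi_i(x),\phi_i(y)\rangle$, then by [1, Theorem 6.1]
$$W^2=\int\big(\|\phi_1\|^2+\|\phi_2\|^2\big)d\nu-2\|R\|_{\rm tr},\qquad R=\int\phi_1(x)\otimes\phi_2(x)\,d\nu(x).\tag{2.1}$$
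The same formula with the empirical measure gives $\widehat W_m^2$. That theorem also bounds the error by $O_P(\sqrt n\,m^{-1/4})$ when one RKHS has dimension $n<\infty$.

**Related work.** Entropic versions of the estimator are studied in [1, 3]. Pospisil et al. [4] bound the error of the same statistic, viewed as a Procrustes shape distance, in terms of a finite feature dimension. The limit theorems in [5, 6] concern sampled realizations of Gaussian vectors, not sampled locations. We know of no earlier exact asymptotics for $\widehat W_m^2$ when both RKHS are infinite-dimensional.

Our regimes parallel those of random Euclidean optimization, from which we borrow three methods: subadditivity [7, 8], second-order expansion in the critical dimension [9], and linearization by the Efron–Stein inequality [10]. Proposition 3.1 is a local statement about singular vectors, in the spirit of the singular value theory of Birman and Solomyak [11]. Its proof uses local polynomial reproduction, as in [12].

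## 3. Kernels, cross-covariance operators, and the optimal coupling

The following assumptions are in force from now on.

**Assumption 1.** $T\subset\mathbb R^d$ is bounded and open. For some $c_0>0$, each set $T\cap B(x,h)$ with $x\in T$ and $0<h\le1$ contains a ball of radius $c_0h$. The probability measure $\nu$ has a density $p$ with $c\le p\le C$ on $T$.

**Assumption 2.** For $i=1,2$, we have $K^i(x,y)=\langle\phi_i(x),\phi_i(y)\rangle$, where $\phi_i:\mathbb R^d\to\mathcal H$ has one of the forms
$$\phi_i(x)=e^{-2\pi\mathrm i\omega\cdot x}\sqrt{f_i(\omega)},\qquad \phi_i(x)=(e^{-2\pi\mathrm i\omega\cdot x}-1)\sqrt{f_i(\omega)} .$$
In the second case (stationary increments) we require $0\notin T$. The spectral density $f_i$ is even, and for some $s_i>0$ and all $\omega\ne0$,
$$c(1+|\omega|)^{-d-2s_i}\le f_i(\omega)\le C|\omega|^{-d-2s_i},\qquad g_i(\omega):=\lim_{t\to\infty}t^{d+2s_i}f_i(t\omega)\ \text{ exists}.\tag{3.1}$$

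Every bounded Lipschitz domain is allowed. Put
$$s=s_1+s_2,\qquad \rho=\sqrt{g_1g_2},\qquad \alpha_i^t=\sqrt{g_i}\,\mathbf 1_{\{\rho\le t\}}\in\mathcal H .$$
The function $\rho$ is homogeneous of degree $-(d+s)$, so $\{\rho\le t\}$ is a set of high frequencies.

**The optimal coupling.** Let $R=\sum_j\sigma_j\,a_j\otimes a_j'$ be a singular value decomposition with $\sigma_j>0$. Set $u_j(x)=\langle a_j,\phi_1(x)\rangle$ and $v_j(x)=\langle a'_j,\phi_2(x)\rangle$. Fourier inversion gives
$$\langle\phi_i(x),\hat w/\sqrt{f_i}\rangle=w(x),\qquad w\in C_c^\infty(T).\tag{3.2}$$
If $R^*F=0$, then (3.2) shows that $\int\langle F,\phi_1\rangle w\,d\nu=0$ for all such $w$, so $F\perp\phi_1(T)$. The same argument applies to $\phi_2$. Hence, on $T$,
$$K^1(x,y)=\sum_ju_j(x)u_j(y),\qquad K^2(x,y)=\sum_jv_j(x)v_j(y),\qquad \int u_jv_k\,d\nu=\sigma_j\delta_{jk}.$$
Define the local cost $\ell(x)=\sum_j(u_j(x)-v_j(x))^2$. By (2.1), $\int\ell\,d\nu=W^2$. Thus driving both expansions by the same standard normal coefficients is an optimal coupling.

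For $0<\lambda\le\infty$, define, with the *same* basis $(a_j)$ in both sums,
$$\phi_1^\lambda(x)=\sum_{\sigma_j\le\lambda}u_j(x)a_j,\qquad\phi_2^\lambda(x)=\sum_{\sigma_j\le\lambda}v_j(x)a_j,\qquad Y^\lambda=\frac1m\sum_{l=1}^m\phi_1^\lambda(x_l)\otimes\phi_2^\lambda(x_l).$$
Write $Y=Y^\infty$. Then (2.1) becomes
$$\widehat W_m^2=\frac1m\sum_{l=1}^m\ell(x_l)-2\Delta(Y),\qquad b_m:=W^2-\mathbb E\widehat W_m^2=2\,\mathbb E\Delta(Y).\tag{3.3}$$

To magnify a neighborhood of $x$, we use the unitary operator
$$(J_{x,h}F)(\omega)=h^{-d/2}e^{2\pi\mathrm i\omega\cdot x/h}F(\omega/h).$$

**Proposition 3.1 (Localization of the optimal coupling).** *Let $i\in\{1,2\}$.*

*(a) For $0<h\le1$, $\lambda=h^{d+s}$ and $F\in\mathcal H$,*
$$\sup_{x\in T}\|\phi_i^\lambda(x)\|\le Ch^{s_i},\qquad\int\langle F,\phi_i^\lambda(x)\rangle^2d\nu(x)\le Ch^{d+2s_i}\|F\|^2 .$$

*(b) For almost every $x\in T$ and every $\Lambda>0$,*
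$$h^{-s_i}J_{x,h}\,\phi_i^{\Lambda h^{d+s}}(x)\longrightarrow\alpha_i^{\Lambda/p(x)}\quad\text{in }\mathcal H\text{ as }h\to0 .$$

## 4. Estimation of the Wasserstein distance from finite covariance matrices

We first define the three constants. Let $G^i_t$ be the stationary kernel with spectral density $g_i\mathbf 1_{\{\rho\le t\}}$, and let $\Pi_L$ be a unit intensity Poisson process on $[0,L]^d$. Put
$$\beta(t)=\int_{\{\rho\le t\}}(\sqrt{g_1}-\sqrt{g_2})^2d\omega-\lim_{L\to\infty}\frac{\mathbb E\,W_2^2\big(G_t^1[\Pi_L],G_t^2[\Pi_L]\big)}{L^d},\qquad\beta=\lim_{t\to\infty}\beta(t).$$
We will show that the inner limit exists and that $\beta(t)$ is nondecreasing. Next, put
$$\kappa(\omega,\omega')=\frac{\big(\sqrt{g_1(\omega)g_2(\omega')}-\sqrt{g_2(\omega)g_1(\omega')}\big)^2}{\rho(\omega)+\rho(\omega')},\qquad\beta_*=\frac1{2d}\int_{\mathbb S^{d-1}}\int_{\mathbb R^d}\kappa(\vartheta,\omega)\,d\omega\,d\vartheta ,$$
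where $d\vartheta$ is surface measure (counting measure if $d=1$). Finally, for $I\subset\mathbb N$, put
$$B(I)=\sum_{j,k\in I,\ j<k}\frac{\int(u_jv_k-u_kv_j)^2d\nu}{\sigma_j+\sigma_k}.$$

**Theorem 4.1 (Exact asymptotic bias).** *Under Assumptions 1–2, as $m\to\infty$,*
$$\begin{aligned}m^{s/d}\,b_m&\to\beta\int_Tp(x)^{1-s/d}dx&&\text{if }s<d,\\ \frac m{\log m}\,b_m&\to\beta_*\,|T|&&\text{if }s=d,\\ m\,b_m&\to B(\mathbb N)&&\text{if }s>d.\end{aligned}$$
*In each case the limit is finite. It is strictly positive if $g_1/g_2$ is not almost everywhere constant. If this ratio is constant, then $\beta=\beta_*=0$.*

**Theorem 4.2 (Limit laws).** *Under Assumptions 1–2,*
$$\widehat W_m^2-W^2=-b_m+\frac1m\sum_{l=1}^m\big(\ell(x_l)-W^2\big)+o_{L^2}(m^{-1/2}).\tag{4.1}$$
*Consequently, with $\tau^2=\operatorname{Var}_\nu(\ell)\ge0$:*

1. *If $s>d/2$, then $\sqrt m\,(\widehat W_m^2-W^2)\Rightarrow\mathcal N(0,\tau^2)$.*
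2. *If $s=d/2$, then $\sqrt m\,(\widehat W_m^2-W^2)\Rightarrow\mathcal N\big(-\beta\int_T\sqrt p\,dx,\ \tau^2\big)$.*
3. *If $s<d/2$, then $m^{s/d}(W^2-\widehat W_m^2)\to\beta\int_Tp^{1-s/d}dx$ in $L^2$.*

**Discussion.** For $s\le d$, the leading term ignores the low frequencies of both processes. For $s=d$ it also ignores the sampling density.

For $s<d$, the leading term can be removed without knowing $\beta$. Let $m$ be even, and let $\overline W{}^2$ be the average of the estimators computed from the two halves of the sample. Then
$$\frac{2^{s/d}\,\widehat W_m^2-\overline W{}^2}{2^{s/d}-1}$$
has bias $o(m^{-s/d})$ and the same linear term as in (4.1). At $s=d/2$ this restores the centered limit law with the same variance.

We have no closed form for $\beta$. When $g_1/g_2$ is constant and $s\le d$, Theorem 4.1 shows that the leading term vanishes but does not identify the next one. Kernels without a power-law spectrum, such as the squared exponential used in [1], are not covered.

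## 5. Examples

**Matérn fields.** Here $f_i(\omega)=c_i(1+\omega^{\mathsf T}A_i\omega)^{-s_i-d/2}$ with $A_i$ positive definite. The ratio $g_1/g_2$ is constant exactly when $s_1=s_2$ and $A_1$ is proportional to $A_2$.

- Two exponential kernels ($s_i=1/2$) with nonproportional $A_i$ have a shifted normal limit already in the plane. Their error has exact order $m^{-1/d}$ for $d\ge3$.
- An exponential kernel and a Matérn-$3/2$ kernel have bias of order $1/m$ for $d=1$, $(\log m)/m$ for $d=2$, and $m^{-2/d}$ for $d\ge3$. The centered limit law holds exactly for $d\le3$.

**The critical constant.** Let $g_i=c_i|\omega|^{-d-2s_i}$ and $s=d$, and let $V_d$ be the volume of the unit ball. Substitute $y=|\omega|^d$ and use $\int_0^\infty y^a(1+y^2)^{-1}dy=\frac\pi2\sec\frac{\pi a}2$. This gives
$$\beta_*=\frac\pi2\,V_d^2\sqrt{c_1c_2}\left(\sec\frac{\pi(s_1-s_2)}{2d}-1\right).$$

**Fractional Brownian motions.** On $T=(0,1)$, Hurst index $H$ corresponds to $s_i=H$ and $c_i=\Gamma(1+2H)\sin(\pi H)/(2\pi)^{1+2H}$. For distinct indices, the centered limit law holds exactly when $H_1+H_2>1/2$. For the indices $H\ne1/2$ and $1-H$,
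$$b_m\sim\frac{(1-\sin\pi H)\sqrt{\Gamma(1+2H)\,\Gamma(3-2H)}}{2\pi}\cdot\frac{\log m}m .$$

## 6. Proofs of main results

### 6.1. Proof of Proposition 3.1

**Rescaling.** Fix $x\in T$ and $0<h\le1$. Put $T_h=(T-x)/h$, $p_h(y)=p(x+hy)$, and
$$f_{i,h}(\omega)=h^{-d-2s_i}f_i(\omega/h),\qquad\psi_i(y)=h^{-s_i}J_{x,h}\phi_i(x+hy),$$
$$R_h=h^{-d-s}J_{x,h}RJ_{x,h}^*=\int_{T_h}\psi_1(y)\otimes\psi_2(y)\,p_h(y)\,dy .$$
The $f_{i,h}$ satisfy the bounds in (3.1) with the same constants, and converge pointwise to $g_i$. If $w\in C_c^\infty(T_h)$ and $\mu$ is a signed measure on $T_h$ of total mass zero, then
$$R_h\big(\hat w/\sqrt{f_{2,h}}\big)=\int\psi_1\,w\,p_h\,dy,\qquad\int\psi_1\,d\mu=\sqrt{f_{1,h}}\;\hat\mu .\tag{6.1}$$
The first identity follows from (3.2), and the second from the form of $\phi_1$. These and the formulas below also hold with the indices $1,2$ exchanged and $R_h^*$ in place of $R_h$.

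Fix an integer $r>d+s$ and a nonzero smooth bump $\chi\ge0$ supported in $B(0,c_0/2)$. For $y\in T_h$, choose measurably a translate $\chi_y$ supported in $T_h\cap B(y,1)$. The monomials in $z-y$ of degree less than $r$ have a Gram matrix in $L^2(\chi_yp_h\,dz)$ that is bounded above and below, uniformly in $x,y,h$.

We can therefore multiply $\chi_y$ by a polynomial in $z-y$ with bounded coefficients to obtain $w_y$ such that
$$\mu_y=\delta_y-w_yp_h\,dz$$
annihilates all polynomials of degree less than $r$. The derivatives of $w_y$ of each order are uniformly bounded, and $|\hat\mu_y(\omega)|\le C\min(1,|\omega|^r)$. By (6.1),
$$\psi_1(y)=\sqrt{f_{1,h}}\;\hat\mu_y+R_h\big(\hat w_y/\sqrt{f_{2,h}}\big).\tag{6.2}$$

**Part (a).** Let $E$ be the spectral projection of $R_hR_h^*$ for $[0,1]$. Then $\|ER_h\|\le1$ and
$$E\psi_1(y)=h^{-s_1}J_{x,h}\phi_1^\lambda(x+hy).$$
By (3.1), both $\sqrt{f_{1,h}}\,\hat\mu_y$ and $\hat w_y/\sqrt{f_{2,h}}$ have norm at most $C$. Applying $E$ to (6.2) proves the first bound.

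For the second, let $\|\zeta\|_{L^2(T_h)}=1$, and integrate (6.2) against $\zeta$. This replaces $w_y$ by $w=\int\zeta(y)w_y\,dy$, and $\mu_y$ by the function $\mu=\zeta-wp_h$. Each derivative of $w$ is bounded by a multiple of $|\zeta|*\mathbf 1_{B(0,1)}$. Hence $\|\hat w/\sqrt{f_{2,h}}\|\le C$ and $\|\mu\|_{L^2}\le C$.

If $\varphi\in L^2$ has spectrum in the unit ball, Taylor's formula and the Sobolev inequality on unit balls give
$$\Big|\int\varphi\mu\Big|\le C\int|\zeta(y)|\sup_{B(y,1)}|\nabla^r\varphi|\,dy\le C\|\nabla^r\varphi\|_{H^d}\le C\big\||\omega|^r\hat\varphi\big\|_{L^2}.$$
Thus $\int|\hat\mu|^2\max(1,|\omega|^{-2r})\,d\omega\le C$, which implies $\|\sqrt{f_{1,h}}\,\hat\mu\|\le C$. It follows that $\|\int\zeta\,E\psi_1\,dy\|\le C$. By duality, $\int_{T_h}\langle F,E\psi_1\rangle^2dy\le C\|F\|^2$, and a change of variables gives the second bound. For $i=2$, argue symmetrically and apply the isometry $a_j'\mapsto a_j$.

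**Part (b).** Let $x$ be a Lebesgue point of $p$ and put $q=p(x)$. As $h\to0$, the set $T_h$ eventually contains any given ball, and $p_h\to q$ in $L^1_{\rm loc}$. Consider the self-adjoint operators
$$\mathcal D_h=\begin{pmatrix}0&R_h\\R_h^*&0\end{pmatrix},\qquad\mathcal D=\begin{pmatrix}0&q\rho\\q\rho&0\end{pmatrix}.$$
We show that $\mathcal D_h\to\mathcal D$ in the strong resolvent sense.

Let $\mathcal C$ consist of the real $w\in C_c^\infty(\mathbb R^d)$ whose moments of order less than $r$ vanish. The pairs $(\hat w_1/\sqrt{g_1},\hat w_2/\sqrt{g_2})$ with $w_i\in\mathcal C$ form a core for $\mathcal D$. Indeed, this amounts to density of $\{\hat w:w\in\mathcal C\}$ for the weights $g_1+1/g_2$ and $g_2+1/g_1$. Smooth functions compactly supported away from $0$ are dense for these weights. Write such a function as $|\omega|^{2r}\hat z$, and approximate $z$ in the Schwartz topology by $C_c^\infty$ functions.

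Given $w\in\mathcal C$, the moments of $wp_h$ of order less than $r$ tend to zero. So there are polynomials $P_h\to0$ of degree less than $r$ such that, for $w^h=w+P_h\chi$, those moments of $w^hp_h$ vanish. By (6.1) and dominated convergence,
$$\frac{\widehat{w^h}}{\sqrt{f_{2,h}}}\to\frac{\hat w}{\sqrt{g_2}},\qquad R_h\frac{\widehat{w^h}}{\sqrt{f_{2,h}}}=\sqrt{f_{1,h}}\;\widehat{w^hp_h}\to q\sqrt{g_1}\,\hat w=q\rho\,\frac{\hat w}{\sqrt{g_2}} .$$
Thus each $F$ in the core is a limit of vectors $F_h$ with $\mathcal D_hF_h\to\mathcal DF$. After complexification, $(\mathcal D_h-\mathrm i)^{-1}(\mathcal D-\mathrm i)F\to F$. The vectors $(\mathcal D-\mathrm i)F$ are dense, which proves the resolvent convergence.

By homogeneity, the level sets of $\rho$ are null, so $\mathcal D$ has no eigenvalues. Hence $\Phi(\mathcal D_h)\to\Phi(\mathcal D)$ strongly for every bounded $\Phi$ that is continuous apart from finitely many jumps [13, Theorems VIII.20 and VIII.24].

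Take $y=0$ and $\chi_0=\chi$ in (6.2). Then $w_0$ converges, with all derivatives, to some $w^\circ$. We obtain $(\psi_1(0),0)=F_h+\mathcal D_hF_h'$, where
$$F_h\to\big(\sqrt{g_1}(1-q\hat w^\circ),\,0\big),\qquad F_h'\to\big(0,\,\hat w^\circ/\sqrt{g_2}\big).$$
Let $\Phi=\mathbf 1_{[-\Lambda,\Lambda]}$, and use strong convergence for both $\Phi(t)$ and $t\Phi(t)$. The terms containing $w^\circ$ cancel, leaving
$$\Phi(\mathcal D_h)(\psi_1(0),0)\to(\alpha_1^{\Lambda/q},0).$$
This is (b) for $i=1$. Applying $\Phi(t)=\operatorname{sgn}(t)\mathbf 1_{[-\Lambda,\Lambda]}(t)$ to $(0,\psi_2(0))$ gives (b) for $i=2$, since the sign function sends $(0,J_{x,h}a_j')$ to $(J_{x,h}a_j,0)$. ∎

### 6.2. Two lemmas on $\Delta$

**Lemma 6.1.** *Let $\Sigma=\operatorname{diag}(\sigma_j)\ge0$ and $N$ be arbitrary real trace class matrices.*

*(a) $\Delta$ is subadditive and $2$-Lipschitz in trace norm. For mutually orthogonal projections $P_t$, we have $\Delta(Y)\ge\sum_t\Delta(P_tYP_t)$.*

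*(b) With the convention $0/0=0$, we have $\Delta(\Sigma+N)\le\sum_{j,k}N_{jk}^2/(\sigma_j+\sigma_k)$.*

*(c) If the matrices are finite, $\Sigma>0$ and $\|N\|\le\eta\min_j\sigma_j$ with $\eta\le1/2$, then*
$$|\Delta(\Sigma+N)-Q|\le2\eta Q,\qquad Q=\sum_{j<k}\frac{(N_{jk}-N_{kj})^2}{2(\sigma_j+\sigma_k)} .$$

*Proof.* Part (a) follows from the triangle and pinching inequalities for the trace norm.

For (b), we may truncate to finite matrices. Then $\Delta(\Sigma+N)=\max_O\langle\Sigma+N,O-I\rangle$ over orthogonal $O$. With $D=O-I$, we have $2(1-O_{jj})=\sum_kD_{jk}^2=\sum_kD_{kj}^2$. The objective therefore equals
$$\sum_{j,k}\big[N_{jk}D_{jk}-\tfrac14(\sigma_j+\sigma_k)D_{jk}^2\big],$$
and we maximize each term separately.

For (c), let the subscripts $+$ and $-$ denote symmetric and antisymmetric parts. The objective is
$$\langle N_-,O_-\rangle-\operatorname{tr}[(\Sigma+N_+)(I-O_+)],$$
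and $(1-\eta)\Sigma\le\Sigma+N_+\le(1+\eta)\Sigma$. Since $I-O_+\ge\frac12(I-O_+^2)=\frac12O_-^{\mathsf T}O_-$, termwise maximization bounds the objective by $Q/(1-\eta)$.

For the lower bound, choose
$$O_-=2\int_0^\infty e^{-t\Sigma}N_-e^{-t\Sigma}dt,\qquad O_+=(I-O_-^{\mathsf T}O_-)^{1/2}.$$
Then $\|O_-\|\le\eta$, the matrix $O$ is orthogonal, and $I-O_+\le\frac12(1+\eta^2)O_-^{\mathsf T}O_-$. The objective is at least $2Q-(1+\eta)(1+\eta^2)Q\ge(1-2\eta)Q$. ∎

For $\alpha=(\alpha_1,\alpha_2)\in\mathcal H^2$ and a Poisson process $\Pi$ of intensity $q$ on $\mathbb R^d$, let
$$\gamma_q(\alpha)=\lim_{L\to\infty}L^{-d}\,\mathbb E\,\Delta\Big(\sum_{y\in\Pi\cap[0,L]^d}S_y\alpha_1\otimes S_y\alpha_2\Big).$$
The limit exists and equals the infimum over $L$: tile a large cube by cubes of fixed size and use subadditivity.

**Lemma 6.2.** *(a) Let $h=m^{-1/d}$, and let $\alpha^{(m)}:T\to\mathcal H^2$ be uniformly bounded measurable maps converging almost everywhere to $\alpha$. Then*
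$$\frac1m\,\mathbb E\,\Delta\Big(\sum_{l=1}^mS_{x_l/h}\alpha^{(m)}_1(x_l)\otimes S_{x_l/h}\alpha^{(m)}_2(x_l)\Big)\to\int_T\gamma_{p(x)}(\alpha(x))\,dx .$$

*(b) If $\alpha_1,\alpha_2\in\mathcal H$ are linearly independent, then $\gamma_1(\alpha)>0$.*

*Proof.* (a) Since $\Delta$ is Lipschitz, we may replace $\alpha^{(m)}$ by $\alpha$. We may also replace the sample by a Poisson process of intensity $mp$, which changes $O(\sqrt m)$ terms on average.

Poisson processes of intensities $mp$ and $mp'$ can be coupled to differ in $m\|p-p'\|_{L^1}$ points on average. Thus both sides are continuous in $(p,\alpha)$, uniformly in $m$, under bounded almost everywhere convergence on a cube containing $T$. We may therefore assume that $p$ and $\alpha$ are constant on each cell of a finite cubic grid, and that the values of $\alpha$ are localized in a common ball.

Delete the points $x_l/h$ whose distance from a boundary of the dilated cells is at most the radius of that ball. Their expected number is $o(m)$. The remaining operator is an orthogonal direct sum over the cells, so $\Delta$ is additive. The definition of $\gamma_q$, applied in each cell, gives the result.

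(b) Choose localized orthonormal $e,e'$ close to an orthonormal basis of $\operatorname{span}(\alpha_1,\alpha_2)$. Let $Z(y)$ be the compression of $S_y\alpha_1\otimes S_y\alpha_2$ to $\operatorname{span}(e,e')$. Then $Z(0)$ is not symmetric. The function $Z$ is bounded and continuous. It is integrable because, by Young's inequality, each entry is a product of two $L^2$ functions.

For $Z^\Pi=\sum_{y\in\Pi}Z(y)$, the difference $Z^\Pi_{12}-Z^\Pi_{21}$ has variance $\int(Z_{12}-Z_{21})^2dy>0$. Hence $\mathbb E\Delta(Z^\Pi)>0$.

For large $a$, the translates of $\operatorname{span}(e,e')$ by $a\mathbb Z^d$ are mutually orthogonal. Apply Lemma 6.1(a) to these planes. For planes deep inside $[0,L]^d$, the points outside the cube contribute negligibly in expectation, since $Z$ is integrable. Therefore $\gamma_1(\alpha)\ge a^{-d}\,\mathbb E\Delta(Z^\Pi)>0$. ∎

### 6.3. Proof of Theorem 4.1

In the basis $(a_j)$, write $Y=\Sigma+N$, where $\Sigma=\operatorname{diag}(\sigma_j)=\mathbb EY$. Put $e_{jk}=\int u_j^2v_k^2\,d\nu$, so that $\mathbb EN_{jk}^2\le e_{jk}/m$. Let $\theta_i=2s_i/(d+s)$. Proposition 3.1(a) and boundedness of the kernels give, for all $\lambda,\lambda'>0$,
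$$\sum_{\sigma_j\le\lambda,\ \sigma_k\le\lambda'}e_{jk}\le C\lambda^{\theta_1}\lambda'^{\,\theta_2}.\tag{6.3}$$
In particular,
$$\sum_{\lambda/2<\sigma_j\vee\sigma_k\le\lambda}\frac{e_{jk}}{\sigma_j\vee\sigma_k}\le C\lambda^{(s-d)/(s+d)}.\tag{6.4}$$

**The case $s<d$.** By (2.1) for finite point sets, $\beta(t)=2\gamma_1(\alpha^t)$. Compression by the multiplier $\mathbf 1_{\{\rho\le t\}}$ shows that $\beta(t)$ is nondecreasing. Dilating space by $q^{1/d}$ and using homogeneity gives
$$2\gamma_q(\alpha^t)=q^{1-s/d}\,\beta(tq^{1+s/d}).\tag{6.5}$$

Let $h=m^{-1/d}$ and $\lambda=\Lambda h^{d+s}$. By Lemma 6.1(a),
$$\Delta(Y^\lambda)\le\Delta(Y)\le\Delta(Y^\lambda)+\Delta(Y-Y^\lambda).$$
Apply Lemma 6.1(b) to $Y-Y^\lambda$, whose mean is $\operatorname{diag}(\sigma_j\mathbf 1_{\sigma_j>\lambda})$. Summing (6.4) over the dyadic scales above $\lambda$ gives
$$m^{s/d}\,\mathbb E\Delta(Y-Y^\lambda)\le C\Lambda^{-(d-s)/(d+s)}.\tag{6.6}$$

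Now conjugate $Y^\lambda$ by $J_{0,h}$ and use $J_{0,h}=S_{x/h}J_{x,h}$. Proposition 3.1, Lemma 6.2(a) and (6.5) yield
$$2m^{s/d}\,\mathbb E\Delta(Y^\lambda)\to\int_Tp^{1-s/d}\,\beta(\Lambda p^{s/d})\,dx.\tag{6.7}$$
Taking $\Lambda=1$ shows that $m^{s/d}b_m$ is bounded. Its bound dominates the right side of (6.7) for every $\Lambda$, so $\beta<\infty$. Letting $\Lambda\to\infty$ in (6.6) and (6.7) proves the first limit.

**The case $s>d$.** By (6.4), $\sum_{j,k}e_{jk}/(\sigma_j\vee\sigma_k)<\infty$, so $B(\mathbb N)<\infty$. Let a subscript $I$ denote restriction to $I\times I$. For a fixed finite $I$ and $0\le\varepsilon<1$, Lemma 6.1(c) gives
$$2m\,\mathbb E\Delta\big((1-\varepsilon)\Sigma_I+N_I\big)=\frac{1+o(1)}{1-\varepsilon}\,B(I)+O(m^{-1}).\tag{6.8}$$
Indeed, the quadratic form in that lemma has expectation $B(I)/(2m(1-\varepsilon))$. By Hoeffding's inequality, its hypothesis with $\eta=m^{-1/4}$ fails with probability smaller than any power of $m$.

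For the lower bound, use (6.8) with $\varepsilon=0$ and Lemma 6.1(a). For the upper bound, subtract $(1-\varepsilon)\Sigma_I+N_I$ from $Y$ and apply Lemma 6.1(b) to the remainder. We get
$$B(I)\le\liminf mb_m\le\limsup mb_m\le\frac{B(I)}{1-\varepsilon}+\frac2\varepsilon\sum_{(j,k)\notin I^2}\frac{e_{jk}}{\sigma_j\vee\sigma_k}.$$
Let $I\uparrow\mathbb N$, and then $\varepsilon\downarrow0$.

**The case $s=d$.** Now $\theta_1+\theta_2=1$. Fix $M\ge2$ and $0<\varepsilon<1/2$, and define
$$I_t=\{j:M^{-t}<\sigma_j\le M^{1-t}\},\qquad t_m=\Big\lfloor\frac{(2-\varepsilon)\log m}{\log M}\Big\rfloor .$$

*Step 1: the contribution of one block.* Write $M^{-t}=h^{2d}$ and $q=p(x)$. Consider the three measures that place at the points $\sigma_j/h^{2d}$ the masses
$$h^{-2s_1}u_j(x)^2,\qquad h^{-2s_2}v_j(x)^2,\qquad h^{-d}u_j(x)v_j(x).$$
By Proposition 3.1(a), their total variations on $[0,M]$ are bounded uniformly in $x$ and $t$. By part (b), for almost every $x$ their distribution functions converge everywhere to those of the images of $g_1d\omega$, $g_2d\omega$ and $\rho\,d\omega$ under $q\rho$. Therefore, as $t\to\infty$,
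$$\sum_{j,k\in I_t}\frac{u_j^2v_k^2-u_jv_ju_kv_k}{\sigma_j+\sigma_k}\to\frac1{2q}\iint_{1<q\rho(\omega),\,q\rho(\omega')\le M}\kappa\,d\omega\,d\omega'=:\frac{A(M)}{2q}$$
boundedly and almost everywhere. Since $\kappa$ is homogeneous of degree $-2d$, the number $A(M)$ does not depend on $q$. Integration against $\nu$ gives
$$B(I_t)\to\tfrac12|T|\,A(M).\tag{6.9}$$

In polar coordinates,
$$A(M)=\frac1{2d}\int_{\mathbb S^{d-1}}\int_{\mathbb R^d}\kappa(\vartheta,\omega)\Big(\log M-\Big|\log\frac{\rho(\vartheta)}{\rho(\omega)}\Big|\Big)_+d\omega\,d\vartheta .$$
Hence $A(M)/\log M\to\beta_*$. This constant is finite because $\kappa(\vartheta,\omega)$ is $O(|\omega|^{-|s_1-s_2|})$ at zero and $O(|\omega|^{-d-2\min_is_i})$ at infinity.

*Step 2: (6.8) holds uniformly for $I=I_t$, $1\le t\le t_m$.* We use the matrix Bernstein inequality [14, Theorem 1.6]. It states that if $Z_l$ are independent centered $n\times n$ matrices with $\|Z_l\|\le L$, and both $\sum\mathbb EZ_lZ_l^{\mathsf T}$ and $\sum\mathbb EZ_l^{\mathsf T}Z_l$ have norm at most $V$, then
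$$\mathbb P\Big(\Big\|\sum Z_l\Big\|\ge z\Big)\le2n\exp\Big(-\frac{z^2}{2V+2Lz/3}\Big).$$
Let $\lambda=M^{-t}\ge m^{-2+\varepsilon}$. For $mN_{I_t}$, the two bounds of Proposition 3.1(a) allow $L=C_M\lambda^{1/2}$ and $V=C_Mm\lambda^{3/2}$. Also $n\le\|R\|_{\rm tr}/\lambda\le Cm^2$. Thus
$$\mathbb P\big(\|N_{I_t}\|>m^{-\varepsilon/8}\lambda\big)\le Cm^2\exp(-c_Mm^{\varepsilon/4}).$$
Outside this event Lemma 6.1(c) applies with $\eta\to0$. On the event, both $\Delta$ and $Q$ are $O(m^2)$. This proves the claim, both for $(1-\varepsilon)\Sigma_{I_t}$ and for $\Sigma_{I_t}$.

*Step 3: summing the blocks.* Lemma 6.1(a), Step 2 and (6.9) give
$$\liminf\frac{mb_m}{\log m}\ge\Big(1-\frac\varepsilon2\Big)|T|\,\frac{A(M)}{\log M}.\tag{6.10}$$
For the upper bound, put $\lambda_0=m^{-2}$ and define $Y'$ by
$$Y=\bigoplus_{t=1}^{t_m}\big((1-\varepsilon)\Sigma_{I_t}+N_{I_t}\big)+Y^{\lambda_0}+Y'.$$
Proposition 3.1(a) gives $\Delta(Y^{\lambda_0})\le2\|Y^{\lambda_0}\|_{\rm tr}\le C/m$.

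The mean of $Y'$ is diagonal. Its entries are $\varepsilon\sigma_j$ on the blocks, $0$ where $\sigma_j\le\lambda_0$, and $\sigma_j$ elsewhere. Its random part consists of the $N_{jk}$ with $\sigma_j\vee\sigma_k>\lambda_0$ and $j,k$ not in a common block. We bound $m\,\mathbb E\Delta(Y')$ by Lemma 6.1(b), grouping the pairs by $\sigma_j\vee\sigma_k$.

- Pairs with $\sigma_j\vee\sigma_k>1$ contribute at most $C$.
- Pairs with $\lambda_0<\sigma_j\vee\sigma_k\le M^{-t_m}$ contribute at most $C(\varepsilon\log m+\log M)$, by (6.4).
- If the larger singular value belongs to block $t$, the smaller is at most $M^{-t}$. By (6.3), these pairs contribute at most $C\varepsilon^{-1}\sum_{n\ge0}(2^{-n\theta_1}+2^{-n\theta_2})\le C/\varepsilon$ per block, with $C$ independent of $M$.

Consequently,
$$\limsup\frac{mb_m}{\log m}\le\frac{|T|}{1-\varepsilon}\,\frac{A(M)}{\log M}+\frac C{\varepsilon\log M}+C\varepsilon .$$
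Let $M\to\infty$ and then $\varepsilon\to0$, here and in (6.10).

**Positivity.** Suppose $g_1/g_2$ is not almost everywhere constant. Then $\alpha_1^t,\alpha_2^t$ are linearly independent for large $t$, so $\beta>0$ by Lemma 6.2(b). Also $\kappa>0$ on a set of positive measure, so $\beta_*>0$.

If $B(\mathbb N)=0$, then for almost every $x$ the vectors $\phi_1^\lambda(x),\phi_2^\lambda(x)$ are linearly dependent for all $\lambda$. By Proposition 3.1(b), so are $\alpha_1^t,\alpha_2^t$, a contradiction.

If the ratio is constant, then $\kappa=0$ and each $S_y\alpha_1^t\otimes S_y\alpha_2^t$ is positive. Hence $\beta=\beta_*=0$. ∎

### 6.4. Proof of Theorem 4.2

By (3.3), the expansion (4.1) follows once we show that $m\operatorname{Var}\Delta(Y)\to0$. We follow the method of [10].

Let $O$ be the partial isometry in the polar decomposition of $Y$, so that $\Delta(Y)=\operatorname{tr}[(O-I)^*Y]$. Then
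$$\frac12\sum_j\sigma_j\|(O-I)a_j\|^2\le\sum_j\sigma_j\big(1-\langle a_j,Oa_j\rangle\big)=\operatorname{tr}[(O-I)^*N]-\Delta(Y)\le2\|N\|_{\rm tr}.$$
The right side tends to zero almost surely, by the law of large numbers in the separable Banach space of trace class operators. Thus $(O-I)a_j\to0$ for each $j$. By the uniform tail bound in Proposition 3.1(a), the uniformly bounded random variables
$$\eta_m=\sup_{x\in T}\|(O-I)\phi_2^\infty(x)\|$$
tend to zero almost surely.

Let $\widetilde Y$ be obtained by resampling $x_1$. Since $\Delta(\widetilde Y)\ge\operatorname{tr}[(O-I)^*\widetilde Y]$, we have $\Delta(Y)-\Delta(\widetilde Y)\le C\eta_m/m$. The Efron–Stein inequality gives
$$m\operatorname{Var}\Delta(Y)\le m^2\,\mathbb E\big(\Delta(Y)-\Delta(\widetilde Y)\big)_+^2\le C\,\mathbb E\eta_m^2\to0 .$$
The three limits follow from (4.1), Theorem 4.1 and the central limit theorem for the bounded function $\ell$. ∎

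## References

[1] H. Q. Minh, *Finite sample approximations of exact and entropic Wasserstein distances between covariance operators and Gaussian processes*, arXiv:2104.12368.

[2] V. Masarotto, V. M. Panaretos and Y. Zemel, *Procrustes metrics on covariance operators and optimal transportation of Gaussian processes*, Sankhyā A 81 (2019).

[3] A. Mallasto, *Estimating 2-Sinkhorn divergence between Gaussian processes from finite-dimensional marginals*, arXiv:2102.03267.

[4] D. A. Pospisil, B. W. Larsen, S. E. Harvey and A. H. Williams, *Estimating shape distances on neural representations with limited samples*, ICLR 2024, arXiv:2310.05742.

[5] T. Rippl, A. Munk and A. Sturm, *Limit laws of the empirical Wasserstein distance: Gaussian distributions*, J. Multivariate Anal. 151 (2016).

[6] M. Tiomoko and R. Couillet, *Random matrix-improved estimation of the Wasserstein distance between two centered Gaussian distributions*, arXiv:1903.03447.

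[7] J. Beardwood, J. H. Halton and J. M. Hammersley, *The shortest path through many points*, Proc. Cambridge Philos. Soc. 55 (1959).

[8] F. Barthe and C. Bordenave, *Combinatorial optimization over two random point sets*, Séminaire de Probabilités XLV (2013).

[9] L. Ambrosio, F. Stra and D. Trevisan, *A PDE approach to a 2-dimensional matching problem*, Probab. Theory Related Fields 173 (2019).

[10] E. del Barrio and J.-M. Loubes, *Central limit theorems for empirical transportation cost in general dimension*, Ann. Probab. 47 (2019).

[11] M. Sh. Birman and M. Z. Solomyak, *Estimates of singular numbers of integral operators*, Russian Math. Surveys 32 (1977).

[12] H. Wendland, *Scattered Data Approximation*, Cambridge University Press, 2005.

[13] M. Reed and B. Simon, *Methods of Modern Mathematical Physics I: Functional Analysis*, Academic Press, 1980.

[14] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math. 12 (2012).
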